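# Online Change-Point Detection in RKHS: A Short Proof of the Non-Asymptotic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sliding-window change-point detector built on the regularized Pearson divergence in a reproducing kernel Hilbert space (RKHS). Its miss-detection probability was recently bounded through a perturbation analysis of an empirical inverse operator. We show that this theorem follows from evaluating the variational objective at one deterministic function and applying Hoeffding's scalar inequality once. The result is a single exponential bound that holds for all window lengths and all regularization parameters. It implies the original four-term bound, explicit constants included. We also recover the accompanying guarantees on false alarms and detection delay.

## 1 Introduction

An online change-point detection (CPD) procedure monitors a data stream and must react soon after its distribution changes, while seldom reacting otherwise. Kernel methods do this without a parametric model by comparing a window of recent observations with a reference window. The maximum mean discrepancy (MMD) measures the distance between their mean embeddings (Gretton et al., 2012). Weighting this distance by a regularized inverse covariance or second-moment operator leads to kernel Fisher discriminant statistics (Harchaoui et al., 2008) and to the regularized Pearson $\chi^2$ divergence, also studied as a (de)-regularized MMD (Chen et al., 2024).

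The weighting is estimated from the data, and finite-sample analyses usually begin by showing that the estimate is accurate. For two-sample tests, Hagrass et al. (2024) use operator Bernstein inequalities, and Ribero et al. (2026) control the estimated density ratio in RKHS norm under a smoothness condition.

The sequential Pearson detector was analyzed by Anonymous (2026), hereafter [S]. The main theorem of that paper bounds the probability of a miss when the test window straddles the change [S, Theorem 4.1, with explicit constants in Theorem A.1]. Its proof, the only one we know of, couples the test window with an uncontaminated copy and splits the error into four terms. It then uses McDiarmid's inequality four times, including once in Hilbert–Schmidt norm, and expands the empirical inverse in a Neumann series under a sample-size condition. Finally, it optimizes the confidence levels and checks that the optimized levels are admissible.

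These steps can be avoided. A miss is a lower-tail event, and the statistic is a supremum, so any one test function bounds it from below. For a deterministic test function, the objective is a sum of independent bounded real variables.

Freezing the dual variable is a known device. It gives lower-tail bounds for empirical Kullback–Leibler projections in Honda & Takemura (2015) and in Agrawal et al. (2026, Appendix A.1), the closest argument to ours that we know. Our test function is the uncentered analogue of the regularized Fisher witness of Kübler et al. (2022). The same direction appears in [S, (A.115)–(A.118)], where Hoeffding's inequality controls the linear term of the Neumann series. Our observation is that, inserted directly into the variational objective, it proves the whole theorem. This gives the following contributions:

- **A short proof of the miss-detection theorem.** Appendix A.2.1 proves a one-term bound, and Appendix A.2.2 deduces the theorem of [S] by comparing exponents. These two subsections are the entire proof.
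- **Weaker assumptions.** The one-term bound needs no sample-size condition and no restriction on the regularization. It is nontrivial as soon as the signal exceeds the threshold.
- **The remaining sequential guarantees.** The delay and MMD bounds follow in a few lines. For completeness, we also derive the false-alarm bounds from a classical inequality, whose proof we include.

## 2 Online CPD with an RKHS Pearson Statistic

### 2.1 Problem statement

The setting is that of [S]. Independent observations $Z_1,Z_2,\dots$ take values in $\mathcal X\subseteq\mathbb R^p$. Their law is $P$ up to and including time $t_0$, and $Q$ afterwards. At index $t\ge n$, the reference and test windows are

$$X_i:=Z_{t-n+i}\quad(1\le i\le n),\qquad Y_j:=Z_{t+j}\quad(1\le j\le m).$$

A statistic $\hat\chi^2_{\rho,t}$ computed from these windows is compared with a threshold $\nu_t>0$. The detection index and the delay are

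$$T:=\inf\{t\ge n:\hat\chi^2_{\rho,t}>\nu_t\},\qquad D:=(T+m-t_0-1)_+. \tag{1}$$

The symbols $\mathbb P_\infty$ and $\mathbb E_\infty$ refer to the case $t_0=\infty$ of no change.

### 2.2 RKHS Pearson statistic

**Assumption 2.1.** *The RKHS $\mathcal H_k$ has a continuous positive-definite kernel $k$ with $k(x,x)\le K$ for all $x\in\mathcal X$, where $K>0$.*

This assumption is in force throughout. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H_k$, and $\|f\|_M^2:=\langle f,Mf\rangle$. For $\rho>0$, the statistic is defined as $\hat\chi^2_{\rho,t}:=\sup_{f\in\mathcal H_k}\hat J_t(f)$, where

$$\hat J_t(f):=\frac1m\sum_{j=1}^m f(Y_j)-\frac1n\sum_{i=1}^n\Big[f(X_i)+\frac12f(X_i)^2\Big]-\frac\rho2\|f\|^2. \tag{2}$$

Let $\hat\Delta_t:=\frac1m\sum_jk(\cdot,Y_j)-\frac1n\sum_ik(\cdot,X_i)$ and $\hat A_t:=\frac1n\sum_ik(\cdot,X_i)\otimes k(\cdot,X_i)+\rho I$. Then $\hat J_t(f)=\langle f,\hat\Delta_t\rangle-\frac12\|f\|^2_{\hat A_t}$, and completing the square gives

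$$\hat\chi^2_{\rho,t}=\tfrac12\|\hat\Delta_t\|^2_{\hat A_t^{-1}}. \tag{3}$$

The miss-detection analysis of [S] starts from (3), whereas ours starts from (2).

The population counterparts are $\Delta:=\mathbb E_Qk(\cdot,Z)-\mathbb E_Pk(\cdot,Z)$ and $A:=\mathbb E_P[k(\cdot,Z)\otimes k(\cdot,Z)]+\rho I$. The reproducing property and $\|k(\cdot,x)\|\le\sqrt K$ give

$$\begin{aligned}\langle f,\Delta\rangle&=\mathbb E_Qf-\mathbb E_Pf,&\qquad \|f\|_A^2&=\mathbb E_Pf^2+\rho\|f\|^2,\\ |f(x)|&\le\sqrt K\,\|f\|,&\qquad\|\Delta\|&\le2\sqrt K.\end{aligned} \tag{4}$$

## 3 False-Alarm Control

We begin with the behavior of the statistic when no change occurs. The proofs are in Appendix A.1, and Section 4 does not depend on them.

**Theorem 3.1.** *Let $V:=4K(1/n+1/m)$. For all $\rho,\nu>0$ and $t\ge n$,*

$$\mathbb P_\infty(\hat\chi^2_{\rho,t}>\nu)\le2\exp(-\rho\nu/V). \tag{5}$$

This implies [S, Theorem 3.1], which has the larger denominator $V+\frac23\sqrt{2K\rho\nu}\max\{1/n,1/m\}$ in place of $V$. It yields thresholds controlling the average run length (ARL) or the uniform false-alarm probability (UFAP).

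**Corollary 3.1 (ARL and UFAP control).** *Let $\gamma\ge n$ and $\alpha\in(0,1)$.*

1. *If $\nu_t\ge(V/\rho)\log(4\gamma)$ for all $t$, then $\mathbb E_\infty[T]\ge\gamma$.*
2. *If $\nu_t\ge(V/\rho)\log(2t(t+1)/\alpha)$ for all $t$, then $\mathbb P_\infty(T<\infty)\le\alpha$.*

The thresholds of [S, Corollaries 3.1 and 3.2] are larger than these, so both of those corollaries follow.

## 4 Miss-Detection Probability and Detection Delay

Now let $t_0<\infty$ and fix a constant threshold $\nu>0$. Consider an index $t\ge n$ with $t_0-m\le t\le t_0$. The reference window then has law $P$, as does a fraction $\epsilon_t:=(t_0-t)/m$ of the test window. The effective signal and the miss probability are

$$S_t:=(1-\epsilon_t)\|\Delta\|_{A^{-1}},\qquad p_{\mathrm{miss},t}:=\mathbb P(\hat\chi^2_{\rho,t}\le\nu).$$

By (3), this is the miss probability defined in [S]. The proofs for this section are in Appendix A.2.

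### 4.1 Miss-detection probability

**Theorem 4.1 (Per-time miss probability).** *Let $n,m\ge1$ and $\rho,\nu>0$ be arbitrary, and define*

$$B:=\sqrt{K/\rho},\qquad b:=\sqrt{2\nu},\qquad\lambda:=1+\frac{bB}4,\qquad\sigma^2:=B^2\Big(\frac1m+\frac{\lambda^2}n\Big). \tag{6}$$

*Then, for $\epsilon_t\in[0,1]$,*

$$p_{\mathrm{miss},t}\le\exp\Big(-\frac{(S_t-b)_+^2}{2\sigma^2}\Big). \tag{7}$$

The proof evaluates (2) at a multiple of $A^{-1}\Delta$. Contamination changes only the mean of the resulting sum. The quadratic term of (2), which produces the random operator in (3), changes only the range of the reference summands, through the factor $\lambda$.

To state the main theorem of [S], let $\epsilon_t\in(0,1)$ and introduce its margins

$$a_t:=\frac{S_t-b}4,\qquad r_t:=\Big(a_t-\frac B{\sqrt n}-\frac B{\sqrt m}\Big)_+,\qquad r_t':=\frac1{\epsilon_t}\Big(a_t-2B\sqrt{\frac{\epsilon_t}m}\Big)_+,$$

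and its rate functions

$$\psi_1(u):=\frac{\rho^3\|\Delta\|u}{K^3\sqrt{K+\rho}},\qquad\psi_2(u):=\frac{\rho^4\|\Delta\|^2u^2}{K^4(K+\rho)},\qquad\Psi_\rho:=\min\{\psi_1,\psi_2\}.$$

**Corollary 4.1 (Main theorem of [S]).** *Let $\epsilon_t\in(0,1)$ and $0<\rho\le K$. Then*

$$p_{\mathrm{miss},t}\le\max\Big\{e^{-4m\rho a_t^2/K},\ e^{-\frac49n\psi_2(r_t)}\Big\}. \tag{8}$$

*Consequently, the conclusion of [S, Theorem 4.1],*

$$p_{\mathrm{miss},t}\le\min\Big\{1,\ \kappa_1\Big[e^{-\kappa_2m\rho a_t^2/K}+e^{-\kappa_2m\rho a_t^2/(K\epsilon_t)}+e^{-\kappa_2n\Psi_\rho(r_t)}+e^{-\kappa_2n\Psi_\rho(r_t')}\Big]\Big\}, \tag{9}$$

*holds with $\kappa_1=1$ and $\kappa_2=4/9$. The explicit form [S, Theorem A.1] also holds:*

$$\begin{aligned}p_{\mathrm{miss},t}\le\min\Big\{1,\ &2e^{-m\rho a_t^2/(2K)}+2e^{-m\rho a_t^2/(4K\epsilon_t)}\\&+8e^{-n\min\{\psi_2(r_t)/128,\ \psi_1(r_t)/256\}}+8e^{-n\min\{\psi_2(r_t')/32,\ \psi_1(r_t')/256\}}\Big\}.\end{aligned} \tag{10}$$

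In [S], these bounds are stated under the further hypothesis $n\ge4B^4\big(2+\sqrt{2\log(4/\delta)}\big)^2$ for some $\delta\in(0,1)$. Corollary 4.1 shows that this hypothesis can be dropped, as can the second and fourth terms of each bound.

The same method applies to the MMD detector, whose statistic is $\frac12\|\hat\Delta_t\|^2$.

**Corollary 4.2 (MMD specialization).** *Let $\bar S_t:=(1-\epsilon_t)\|\Delta\|$ with $\epsilon_t\in[0,1]$. Then*

$$\mathbb P\big(\tfrac12\|\hat\Delta_t\|^2\le\nu\big)\le\exp\Big(-\frac{(\bar S_t-b)_+^2}{2K(1/n+1/m)}\Big). \tag{11}$$

This implies [S, Corollary 4.1], whose first term is the right-hand side of (11) with $(\bar S_t-b)_+$ replaced by a margin at most half as large.

**Corollary 4.3 (Operational bound).** *Let $K=1$, $0<\rho\le1$ and $\epsilon_t\in(0,1)$. Then*

$$p_{\mathrm{miss},t}\le\exp\Big(-\frac49\,\frac{m\rho a_t^2}{\max\{\epsilon_t,1/2\}}\Big)+\exp\Big(-\frac49\,\frac{n\rho^4\|\Delta\|^2\min\{r_t,r_t'\}^2}{1+\rho}\Big). \tag{12}$$

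This is [S, Corollary 4.2], without its range conditions on $r_t$ and $r_t'$.

### 4.2 Detection delay

As in [S], a delay bound follows by considering the last test before the deadline.

**Theorem 4.2 (Detection-delay tail).** *Assume $t_0-m+1\ge n$. For every integer $0\le d\le m-1$,*

$$\mathbb P(D>d)\le\exp\bigg(-\frac1{2\sigma^2}\Big(\frac{d+1}m\|\Delta\|_{A^{-1}}-b\Big)_+^2\bigg). \tag{13}$$

*If also $K=1$, $\rho\le1$ and $d\le m-2$, then $\mathbb P(D>d)$ is at most the right-hand side of (12) at $t=t_0-m+1+d$.*

The second assertion contains [S, Theorem 4.2].

## 5 Detector-Tuning Guidelines

The bound (13) is a single exponential and can be inverted directly. Let $\Delta\ne0$ and $\beta\in(0,1)$. In the setting of Theorem 4.2, $\mathbb P(D>d)\le\beta$ for every integer $d\le m-1$ such that

$$d+1\ge\frac{m\big(b+\sigma\sqrt{2\log(1/\beta)}\big)}{\|\Delta\|_{A^{-1}}}. \tag{14}$$

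This condition is based on worst-case ranges and may be conservative.

**Reference window $n$.** For a fixed threshold, $\sigma^2$ is within a factor of two of its limit $B^2/m$ once $n\ge\lambda^2m$.

**Test window $m$.** Take $\nu=(V/\rho)\log(4\gamma)$ and suppose that $n\ge\lambda^2m$. Then $b\le4B\sqrt{\log(4\gamma)/m}$ and $\sigma^2\le2B^2/m$, so the right-hand side of (14) is at most

$$\frac{B\sqrt m}{\|\Delta\|_{A^{-1}}}\Big(4\sqrt{\log(4\gamma)}+2\sqrt{\log(1/\beta)}\Big).$$

Once $m$ is at least this quantity, an alarm is raised with probability at least $1-\beta$ by the time the test window is fully post-change. Lengthening the window further increases this delay bound in proportion to $\sqrt m$.

## 6 Conclusion and Perspectives

The detection guarantees of the RKHS Pearson detector do not require the second-moment operator to be estimated accurately. It is enough that the empirical objective concentrate at one function.

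**Other objectives.** The argument needs a bounded test function whose expected objective exceeds the threshold. It is therefore a natural starting point for other variational divergences, including those with no closed form.

**Dependent observations.** In Theorem 4.1, independence is used only in Hoeffding's inequality. An extension to dependent streams would require a replacement for that one scalar inequality.

## A Appendices

### A.1 Proofs for False-Alarm Control

#### A.1.1 Proof of Theorem 3.1

The reduction to $\|\hat\Delta_t\|$ is that of [S]. The tail bound for this norm and the hyperbolic-cosine method are classical (Pinelis, 1994; see also Kallenberg & Sztencel, 1991).

*Proof.* By (3) and $\hat A_t\succeq\rho I$, we have $\hat\chi^2_{\rho,t}\le\|\hat\Delta_t\|^2/(2\rho)$. Under $\mathbb P_\infty$, center each feature vector at $\mathbb E_Pk(\cdot,Z)$. This writes $\hat\Delta_t$ as a sum of independent centered vectors $\xi_i$ with $\|\xi_i\|\le c_i$, where $c_i=2\sqrt K/n$ for $n$ indices and $c_i=2\sqrt K/m$ for the other $m$. Thus $\sum_ic_i^2=V$.

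Fix $\theta>0$. The function $\phi(u):=\cosh(\theta\sqrt u)$ is increasing and convex on $[0,\infty)$, because its power series has positive coefficients. For fixed $v\in\mathcal H_k$,

$$\|v+\xi_i\|^2\le\|v\|^2+2\langle v,\xi_i\rangle+c_i^2.$$

The right-hand side lies between $(\|v\|-c_i)^2$ and $(\|v\|+c_i)^2$, and its mean is the midpoint of this interval. Bounding $\phi$ by its chord gives

$$\mathbb E\cosh(\theta\|v+\xi_i\|)\le\tfrac12\sum_\pm\cosh\big(\theta(\|v\|\pm c_i)\big)=\cosh(\theta\|v\|)\cosh(\theta c_i).$$

Apply this conditionally to each summand in turn, and use $\cosh u\le e^{u^2/2}$. We obtain $\mathbb E_\infty\cosh(\theta\|\hat\Delta_t\|)\le e^{\theta^2V/2}$. Since $\cosh u\ge e^u/2$, Markov's inequality with $\theta=s/V$ yields $\mathbb P_\infty(\|\hat\Delta_t\|>s)\le2e^{-s^2/(2V)}$. Taking $s=\sqrt{2\rho\nu}$ proves (5). ∎

#### A.1.2 Proof of Corollary 3.1: ARL and UFAP control

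*Proof.* We use the same union bounds as [S]. In the first case, (5) shows that each test raises a false alarm with probability at most $1/(2\gamma)$. Hence $\mathbb P_\infty(T\le x)\le x/(2\gamma)$ for $x\ge0$, and

$$\mathbb E_\infty[T]\ge\int_0^{2\gamma}\Big(1-\frac x{2\gamma}\Big)dx=\gamma.$$

In the second case, (5) gives $\mathbb P_\infty(T<\infty)\le\sum_{t\ge1}\alpha/(t(t+1))=\alpha$. ∎

### A.2 Proofs for Miss-Detection Probability and Detection Delay

We use one external result.

**Hoeffding's inequality** (Hoeffding, 1963, Theorem 2). *Let $W$ be a constant plus a finite sum of independent real random variables, not necessarily identically distributed, that take values in intervals of lengths $\ell_i$. Then, for $x>0$,*

$$\mathbb P(W\le\mathbb EW-x)\le\exp\Big(-\frac{2x^2}{\sum_i\ell_i^2}\Big).$$

#### A.2.1 Proof of Theorem 4.1: Per-time miss probability

*Proof.* We may assume $S_t>b$, so that $\Delta\ne0$. The deterministic function

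$$h:=\frac{A^{-1}\Delta}{\|\Delta\|_{A^{-1}}}$$

satisfies $\|h\|_A=1$ and $\langle h,\Delta\rangle=\|\Delta\|_{A^{-1}}$. By (4), $\rho\|h\|^2\le1$, and therefore $|h|\le B$ on $\mathcal X$.

Let $W:=\hat J_t(bh)$, so that $W\le\hat\chi^2_{\rho,t}$. A fraction $1-\epsilon_t$ of the test observations has law $Q$, and all other observations in the two windows have law $P$. Hence (2) and (4) give

$$\mathbb EW=b(1-\epsilon_t)\langle h,\Delta\rangle-\frac{b^2}2\|h\|_A^2=bS_t-\frac{b^2}2=\nu+b(S_t-b).$$

By (2), $W$ is a constant plus $m+n$ independent terms. Since $|bh|\le bB$, each test term lies in an interval of length $2bB/m$. Since

$$-bB\le bh+\tfrac12b^2h^2\le bB+\tfrac12b^2B^2,$$

each reference term lies in an interval of length $2bB\lambda/n$. The squared lengths sum to $4b^2\sigma^2$, and Hoeffding's inequality yields

$$p_{\mathrm{miss},t}\le\mathbb P(W\le\nu)\le\exp\Big(-\frac{2b^2(S_t-b)^2}{4b^2\sigma^2}\Big)=\exp\Big(-\frac{(S_t-b)^2}{2\sigma^2}\Big).\qquad∎$$

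#### A.2.2 Proof of Corollary 4.1: Main theorem of [S]

*Proof.* If $a_t\le0$, then $r_t=0$ and the right-hand side of (8) equals one. Suppose $a_t>0$. Then $b<S_t\le\|\Delta\|/\sqrt\rho\le2B$. Since $B\ge1$, it follows that $\lambda\le1+B^2/2\le\frac32B^2$. The exponent in (7) therefore satisfies

$$\frac{(S_t-b)^2}{2\sigma^2}=\frac{8a_t^2}{B^2/m+B^2\lambda^2/n}\ge\min\Big\{\frac{4ma_t^2}{B^2},\ \frac{16\,na_t^2}{9B^6}\Big\}.$$

Moreover, $\|\Delta\|^2\le4K$ and $0\le r_t\le a_t$ give $\psi_2(r_t)\le4a_t^2/B^8\le4a_t^2/B^6$. This proves (8).

The two entries of the maximum in (8) are at most the first and third exponential terms, respectively, of (9). The same is true for (10). Both bounds follow. ∎

#### A.2.3 Proof of Corollary 4.2: MMD specialization

*Proof.* We may assume $\bar S_t>b$. Let $h:=\Delta/\|\Delta\|$, so that $|h|\le\sqrt K$. By the Cauchy–Schwarz inequality,

$$\|\hat\Delta_t\|\ge W:=\frac1m\sum_jh(Y_j)-\frac1n\sum_ih(X_i).$$

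Here $\mathbb EW=\bar S_t$, and the summands lie in intervals whose squared lengths sum to $4K(1/n+1/m)$. A miss implies $W\le b$, so Hoeffding's inequality gives (11). ∎

#### A.2.4 Proof of Corollary 4.3: Operational bound

*Proof.* Set $K=1$ in (8). Then use $4\ge\frac49\big/\max\{\epsilon_t,1/2\}$ in the first exponent and $r_t\ge\min\{r_t,r_t'\}\ge0$ in the second. ∎

#### A.2.5 Proof of Theorem 4.2: Detection-delay tail

*Proof.* Let $t:=t_0-m+1+d$. Then $n\le t\le t_0$ and $1-\epsilon_t=(d+1)/m$. By (1),

$$\{D>d\}=\{T>t\}\subseteq\{\hat\chi^2_{\rho,t}\le\nu\}.$$

Theorem 4.1 now gives (13). If $d\le m-2$, then $\epsilon_t\in(0,1)$, and Corollary 4.3 gives the second assertion. ∎
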